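# Learning the jump intensity with the temporally decoupled Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Li, Shen and Chou reconstruct a jump-diffusion process from $M$ trajectories by minimizing the time integral of the squared $W_2$ distance between marginals, with the Poisson intensities known. We ask what this loss returns when the intensities are trained as well. For elliptic jump-diffusions that start at a point and have separated jump destinations, the error in the intensity has exact order $\sqrt{\log M/M}$ in every dimension. Its limit law is a least-absolute-deviation slope of a Brownian motion and does not depend on the observation horizon. The other coefficients may be replaced by any estimates that converge at a polynomial rate. For a scalar process with one type of jump, they may be fitted nonparametrically and need not be identifiable. For $d\le3$ we also find the limit law of the loss itself, whose order is $M^{-1/2}(\log M)^{-3/2}$.

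## 1. Introduction

Jump-diffusion processes describe quantities, such as asset prices [2], whose continuous fluctuations are interrupted by shocks. With $n$ types of shock, a $d$-dimensional jump-diffusion solves
$$
dX=f(X,t)\,dt+\sigma(X,t)\,dB+\sum_{s=1}^n\beta_s(X(t^-),t)\,d\tilde N_s,\qquad X(0)=0. \tag{1}
$$
Here $B$ is a Brownian motion and the $\tilde N_s$ are compensated Poisson processes with intensities $\nu_s$, all independent. Write $\theta=(f,\sigma,\beta)$, and let $\mu^{\theta,\nu}(t)$ be the law of $X(t)$.

Xia, Li, Shen and Chou [1] fit $\theta$ using the temporally decoupled squared $W_2$ distance
$$
\tilde W_2^2(\mu,\hat\mu)=\int_0^TW_2^2(\mu(t),\hat\mu(t))\,dt .
$$
If $\mu^{\rm e}(t)$ is the empirical law of $M$ independent trajectories of (1), the corresponding loss is
$$
\mathcal L_M(\theta',\nu')=\tilde W_2^2(\mu^{\rm e},\mu^{\theta',\nu'}). \tag{2}
$$
The intensity is known in [1], whose authors remark that training it would require differentiating through discrete randomness. There is also a statistical question: *if (2) is minimized over the intensity, how accurate is the result?*

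Earlier work does not answer it. The finite-sample analysis in [1, Theorem 3.2] rests on the bounds of Fournier and Guillin [3], which give $\mathbb E\mathcal L_M(\theta,\nu)=O(M^{-1/2})$ for $d\le3$ and deteriorate as $d$ grows. For a scalar Brownian motion the true order is $\log\log M/M$ [4]. Minimum Wasserstein estimators are consistent in considerable generality [5], including for finite mixtures [6]. On the line, minimum $W_1$ estimators have least-absolute-deviation limits at the rate $M^{-1/2}$ [5, 7].

The closest results concern regions of low density. Sommerfeld and Munk [8] express the limit of the empirical transport cost on a finite space as a maximum over dual potentials. Block, Jia, Polyanskiy and Rakhlin [9] show that such regions can slow empirical $W_2$ convergence for Gaussian mixtures. Li and Zhao [10] show that the Wasserstein metric on the weights of a scalar Gaussian mixture blows up exponentially as the components narrow.

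### 1.1 Contribution

Under the assumptions of Section 2, we prove the following.

1. Changing the intensity by $h$ costs an amount of order $|h|/\log^2(1/|h|)$ in $\tilde W_2^2$, with an explicit constant.
2. For $d\le3$, the rescaled loss $M^{1/2}(\log M)^{3/2}\mathcal L_M(\theta,\nu)$ has an explicit limit law.
3. In every dimension, the fitted intensity has a nondegenerate limit law at the rate $\sqrt{\log M/M}$.

Counting jumps estimates $\nu$ at the rate $M^{-1/2}$, so the loss has asymptotic efficiency zero for this task. On the other hand, its rate suffers no curse of dimensionality.

The mechanism is as follows. At times of order $1/\log M$, the marginal consists of bumps separated by valleys of mass far below $M^{-1/2}$. Errors in the weights of the bumps must be carried across these valleys, at a cost linear in the error. This short initial layer outweighs all later observations.

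The main technical step, Lemma B.1, shows that the Kantorovich potential is almost a function of the sequence of jump types alone. It combines the rotation argument of Maurey and Pisier [11] with a truncation iteration in the style of De Giorgi and Stampacchia [12]. The small-time estimates are of Varadhan's type [13].

### 1.2 Organization

Section 2 describes the valleys and the cost of changing the intensity. Section 3 states the finite-sample results, Section 4 evaluates them in examples, and Section 5 concludes. The proofs are in the appendices.

## 2. The distance between jump-diffusion processes with different intensities

**Assumption 2.1.** Fix $L>1$. Let $\mathcal C$ be the class of $\theta$ whose components are bounded by $L$, are $L$-Lipschitz in $(x,t)$, and satisfy $\sigma\sigma^T\ge L^{-1}I$. Let $V=[1/L,L]^n$. The true parameters satisfy $\theta\in\mathcal C$ and $\nu\in\operatorname{int}V$.

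This assumption holds throughout.

**Definition 2.1.** Let $\mathsf d$ be the Riemannian distance of the metric $(\sigma\sigma^T)^{-1}(\cdot,0)$. A *word* $w$ is a finite sequence of jump types, and $|w|$ is its length. Set
$$
D_\emptyset(y)=\mathsf d(0,y),\qquad D_{ws}(y)=\inf_x\big[D_w(x)+\mathsf d(x+\beta_s(x,0),y)\big].
$$
Let $A_{w,r}=\{D_w<r\}$ and $A_r=\bigcup_wA_{w,r}$. A function $\chi$ on $A_r$ is *admissible* if $|\chi(x)-\chi(y)|\le|x-y|^2$. With $x_s=\beta_s(0,0)$, define
$$
\|v\|_r=\sup_{\chi\text{ admissible}}\ \sum_{s=1}^nv_s\big(\chi(x_s)-\chi(0)\big),\qquad v\in\mathbb R^n .
$$
For a continuous path $z$ in $\mathbb R^n$, put
$$
\Lambda_z(h)=\int_0^\infty\|z(\tau)-\tau h\|_{\sqrt\tau}\,d\tau . \tag{3}
$$

The set $A_{w,r}$ consists of the points reached by making the jumps $w$ and otherwise travelling a distance less than $r$. It is open. By induction it is connected, being a union of balls centered on a connected set. An admissible function has zero derivative, so it is constant on each $A_{w,r}$.

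The seminorm $\|\cdot\|_r$ is nonincreasing in $r$ and vanishes beyond some finite $r_*$. In particular, it has at most countably many discontinuities in $r$.

**Assumption 2.2** (Separation). For some $r>0$, $\|\cdot\|_r$ is a norm.

This holds if $0,x_1,\dots,x_n$ are distinct and either of the following is true:

- $u\cdot\beta_s(x,0)\ge c>0$ for some vector $u$ and all $x,s$;
- the $\beta_s(\cdot,0)$ are constant vectors in a common lattice.

In both cases, the part of $A_r$ in a fixed ball lies within $O(r)$ of a finite set. For small $r$, a small multiple of the indicator of a neighborhood of $x_s$ is therefore admissible.

**Theorem 2.1** (Cost of changing the intensity). Under Assumption 2.2, in every dimension,
$$
\tilde W_2^2(\mu^{\theta,\nu},\mu^{\theta,\nu+h})=(1+o(1))\,\frac{\Lambda_0(h)}{4\log^2(1/|h|)}\qquad\text{as }h\to0 .
$$

The proof is in Appendix C. Since $\Lambda_0$ is a norm, the loss is almost conical in $\nu$. By contrast, changing $\theta$ by $\delta$ costs only $O(\delta^2)$.

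## 3. The empirical loss and the reconstructed intensity

Let $Z_1,\dots,Z_n$ be independent Brownian motions with variances $\nu_s\tau$. We write $\Rightarrow$ for convergence in law as $M\to\infty$.

**Theorem 3.1** (Finite-sample error). If $d\le3$, then, with or without Assumption 2.2,
$$
M^{1/2}(\log M)^{3/2}\,\mathcal L_M(\theta,\nu)\Rightarrow\Lambda_Z(0).
$$

The limit of the estimator is the following random vector.

**Proposition 3.1.** Under Assumption 2.2, $\Lambda_Z$ almost surely has a unique minimizer $H$. The law of $H$ is equivalent to Lebesgue measure. For $n=1$ it is not Gaussian.

**Theorem 3.2** (Limit law in every dimension). Let Assumption 2.2 hold, and fix $c>0$. Let $\hat\theta\in\mathcal C$ be any estimator with $\mathbb P(\|\hat\theta-\theta\|_\infty\le M^{-c})\to1$. If $\hat\nu$ minimizes $\mathcal L_M(\hat\theta,\cdot)$ over $V$, then
$$
\sqrt{\frac M{\log M}}\,(\hat\nu-\nu)\Rightarrow H. \tag{4}
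$$

The estimator $\hat\theta$ may use the same data, and $c$ may be arbitrarily small. The limit depends neither on the drift nor on $T$. For scalar processes, $\hat\theta$ need not converge at all.

**Theorem 3.3** (Nonparametric reconstruction). Let $d=n=1$, and let $\theta$ and $\hat\theta$ belong to $\mathcal C^+=\{\theta'\in\mathcal C:\beta'\ge1/L\}$. Suppose that $\hat\nu$ minimizes $\mathcal L_M(\hat\theta,\cdot)$ over $V$, and that $\mathcal L_M(\hat\theta,\hat\nu)\le M^{-1/2}\log M$ with probability tending to one. Then (4) holds.

By Theorem 3.1, this covers joint minimization over $\mathcal C_M\times V$ for any class $\mathcal C_M\subset\mathcal C^+$ with an element within $M^{-1/4}$ of $\theta$. It includes $\mathcal C_M=\mathcal C^+$.

The marginals need not determine $\theta$ in this class. For example, if they have a smooth positive density $p$, adding a small smooth bump $g(x,t)$ to $\sigma^2$ and $\partial_x(gp)/(2p)$ to $f$ leaves them unchanged.

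Theorems 3.1 and 3.2 are proved in Appendix C, Theorem 3.3 in Appendix D, and Proposition 3.1 in Appendix E.

## 4. Examples

For a standard scalar Brownian motion $B$, let
$$
H_*=\arg\min_h\int_0^1(1-\sqrt u)^2\,|B(u)-hu|\,du .
$$

**Example 4.1** (Constant coefficients). Take $n=1$, constant $f$ and $\beta\ne0$, and $\sigma=\sigma_0I$. Then $A_r$ is the union of the balls of radius $\sigma_0r$ about $0,\beta,2\beta,\dots$, so $\|v\|_r=(|\beta|-2\sigma_0r)_+^2|v|$. Integration and Brownian scaling give
$$
\Lambda_0(h)=\frac{|\beta|^6|h|}{480\,\sigma_0^4},\qquad
\mathbb E\Lambda_Z(0)=\sqrt{\frac{2\nu}\pi}\,\frac{|\beta|^5}{120\,\sigma_0^3},\qquad
H\overset{\rm law}=\frac{2\sigma_0\sqrt\nu}{|\beta|}H_* .
$$

Now fit all parameters jointly. Let the constant coefficients range over a compact neighborhood of $\theta$ on which $\beta'\ne0$ and $\sigma'$ is symmetric positive definite. The first four cumulants of $X(t)$ are $t$ times
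$$
f,\qquad \sigma^2+\nu\beta\beta^T,\qquad \nu\beta^{\otimes3},\qquad \nu\beta^{\otimes4}.
$$
They determine the parameters in a Lipschitz way. As sixth moments are bounded, the parameter error is at most $C\tilde W_2(\mu^{\hat\theta,\hat\nu},\mu^{\theta,\nu})\le2C\mathcal L_M(\theta,\nu)^{1/2}$. This is polynomially small by (B.3) below, so Theorem 3.2 applies in every dimension. Matching the cumulants at one time would give the rate $M^{-1/2}$, so the logarithm is not forced by using only marginals.

For $d\le3$, the error spreads to the other coefficients. Optimality under changes of the drift gives $\hat f-f=O_{\mathbb P}(M^{-1/2})$. Optimality under dilations of the model shows that the minimal loss equals the time integral of the empirical second moment minus the fitted one. By Theorem 3.1,
$$
\operatorname{tr}\hat\sigma^2+\hat\nu|\hat\beta|^2=\operatorname{tr}\sigma^2+\nu|\beta|^2+O_{\mathbb P}(M^{-1/2}),
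$$
and therefore
$$
\sqrt{M/\log M}\,\Big[\operatorname{tr}(\hat\sigma^2-\sigma^2)+\nu\big(|\hat\beta|^2-|\beta|^2\big)\Big]\Rightarrow-|\beta|^2H .
$$
Thus $(\hat\sigma,\hat\beta)$ is not $\sqrt M$-consistent either.

**Example 4.2** (Arithmetic of the jump sizes). Take $d=1$, $\sigma=\sigma_0$, and two jump sizes $1$ and $-j/k$, where $j,k$ are coprime positive integers. The jumps generate $k^{-1}\mathbb Z$, so
$$
\|v\|_r=(k^{-1}-2\sigma_0r)_+^2\,\big(k|v_1|+j|v_2|\big).
$$
The coordinates of $H$ are independent, and $H_s$ has the law of $2k\sigma_0\sqrt{\nu_s}\,H_*$. The asymptotic error is proportional to the denominator $k$.

If the second jump size is negative and irrational, then $A_r=\mathbb R$ for all $r>0$. Assumption 2.2 fails, and the limit in Theorem 3.1 is zero.

## 5. Summary & conclusions

The temporally decoupled loss determines the jump intensity from an initial time interval of length of order $1/\log M$. On that interval it acts as a least-absolute-deviation fit to the fractions of trajectories that have jumped once. The resulting rate is $\sqrt{\log M/M}$ in every dimension.

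These are asymptotic results for a deterministic initial condition, exact model marginals, and the continuous-time loss. A fixed time grid eventually misses the initial layer. We have not determined the rate when Assumption 2.2 fails. Example 4.2 suggests that it then depends on Diophantine properties of the jump sizes.

## Appendix A. Preliminary estimates

Put $\ell=\log M$ and $\epsilon=M^{-\gamma}$, with $0<\gamma\le\gamma_0:=1/(4d+8)$ fixed. Inequalities are asserted for large $M$. The positive constants $c,C$ may depend on any quantity declared fixed.

A *model* is a process of the form (1), specified by $(f^\circ,\sigma',\beta',\nu')$, where $f^\circ=f'-\sum_s\nu_s'\beta_s'$ is the drift between jumps. We keep the bounds of Assumption 2.1, with $L+nL^2$ in place of $L$ for $f^\circ$. A model is *close* if these four objects are uniformly within $\epsilon^2$ of the true ones.

Let $Q_t$ be the model's joint law of the position $x$ at time $t$ and the word $w$ of jumps made so far. Then
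$$
Q_t(w)=e^{-t\sum_s\nu'_s}\,\frac{t^k}{k!}\,\nu'_{s_1}\cdots\nu'_{s_k},\qquad w=s_1\cdots s_k,
$$
and the conditional law of $x$ given $w$ does not depend on $\nu'$. Let $P_t$ be the true joint law and $P_t^M$ its empirical version. We often omit $t$, and write $QF=\int F\,dQ$.

Call $w$ *short* if $|w|\le10\ell/\log\ell$. There are $M^{o(1)}$ short words. Let $\Omega_M=\{|x|\le\ell,\ w\text{ short}\}$. Gaussian tails for the Brownian integral give
$$
Q_t\big(|x|>Ct+L|w|+u\mid w\big)\le Ce^{-cu^2/t}. \tag{A.1}
$$
With the Poisson tail bound, this yields $Q_t(\Omega_M^c)\le M^{-9}$. The same estimate bounds the probability of leaving $\Omega_M$ before time $T$.

We use Aronson's theorem [14]: a uniformly elliptic diffusion with bounded Lipschitz coefficients has a transition density with two-sided Gaussian bounds on $(0,T]$. Hence $x$ has a density under $Q_t$. Restricting to the event of no jump shows that this density is at least
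$$
c\,e^{-C|x|^2/t}. \tag{A.2}
$$

**Lemma A.1.**

(i) If the coefficients of two models differ by at most $\delta$, their positions given $w$ can be coupled with $L^p$ distance at most $C_p^{|w|+1}\delta$, for every $p<\infty$.

(ii) Let $x,x'$ be conditionally independent copies given $w$ under $Q_t$. For $1\le q<2$ and Lipschitz $G$,
$$
\|G(x)-G(x')\|_{L^q}\le C_q\|\nabla G\|_{L^2(Q_t)} .
$$

*Proof.* Given a word of length $k$, the jump times cut $[0,t]$ into intervals of lengths $t|\zeta_i|^2$, where $\zeta$ is uniform on the unit sphere of $\mathbb C^{k+1}$. Rescale each interval to length one. The drift and diffusion coefficients on it become $t|\zeta_i|^2f^\circ$ and $\sqrt t\,|\zeta_i|\sigma'$, and their time argument is Lipschitz in $\zeta$.

Apply the Burkholder–Davis–Gundy and Gronwall inequalities on each interval. Changing the coefficients and $\zeta$ by $\delta$ changes the endpoint by at most $C_p^{k+1}\delta$ in $L^p$. This proves (i).

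For (ii), take independent inputs $(\zeta,B)$ and $(\zeta',B')$. For $\lambda\in[0,1]$, let $\zeta^\lambda$ traverse the shortest arc from $\zeta$ to $\zeta'$ at constant speed. Put $B^\lambda=B\cos(\pi\lambda/2)+B'\sin(\pi\lambda/2)$. By rotation invariance, each resulting pair $(x^\lambda,w)$ has law $Q_t$.

View the equation as driven by $(B,B')$ and average the preceding bound over $w$. This gives $\|x^\lambda-x^{\lambda'}\|_{L^p}\le C_p|\lambda-\lambda'|$. If $G$ has bounded second derivatives, apply Taylor's formula on a fine partition of $[0,1]$ and Hölder's inequality with $1/q=1/2+1/p$. The general case follows by mollification, since $x$ has a density. ∎

**Lemma A.2.** Fix $\tau,r>0$. Let $t=\tau/\ell$ and let the model be close.

(i) $Q_t(D_w(x)\ge r)\le M^{-r^2/(2\tau)+o(1)}$.

(ii) For a fixed word $w$ and a fixed open ball $U$ meeting $A_{w,r}$, we have $Q_t(U\times\{w\})\ge M^{-r^2/(2\tau)}$.

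*Proof.* (i) We have $|\sigma(x,0)^T\nabla D_w|\le1$ almost everywhere, and $D_{ws}(x+\beta_s(x,0))\le D_w(x)$. Mollify $D_w$ at scale $\delta=t\sqrt{\log(1/t)}$ to obtain $\tilde D_w$. Uniformly in $w$ and up to time $t$,
$$
|\tilde D_w-D_w|\le C\delta,\qquad|\sigma'^T\nabla\tilde D_w|\le1+C\delta,\qquad|\nabla^2\tilde D_w|\le C/\delta,
$$
and a jump increases $\tilde D_w(x)$ by at most $C\delta$. For $\lambda=r/t$, the generator applied to $F=e^{\lambda\tilde D_w(x)}$ is at most
$$
\Big[\tfrac12\lambda^2(1+C\delta)^2+C\lambda/\delta+Ce^{C\lambda\delta}\Big]F=\frac{r^2+o(1)}{2t^2}\,F .
$$
Gronwall's and Markov's inequalities give (i).

(ii) Choose a path on $[0,1]$ from $0$ to a point of $U$ that makes the jumps $w$ at distinct interior times. We can arrange that between jumps it solves $\dot y=\sigma(y,0)u$, with $u$ bounded and $\int_0^1|u|^2<r^2$. Rescale it to $[0,t]$.

With probability at least $t^C=M^{-o(1)}$, the model makes exactly these jumps, each within $t^2$ of its prescribed time. Condition on such jump times and add the drift $t^{-1}u(\cdot/t)$ to $B$. By Gronwall's inequality, the endpoint then lies in $U$ with probability tending to one. The shift has relative entropy $\int_0^1|u|^2/(2t)$, so the entropy inequality gives (ii). ∎

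Partition $\mathbb R^d$ into cubes of diameter $\epsilon$. An *atom* is a set $(\text{cube})\times\{w\}$ meeting $\Omega_M$. Call $t$ *regular* if $P_t^M(\Omega_M)=1$ and
$$
|P^M_t(E)-P_t(E)|\le\epsilon P_t(E)+\frac{\ell^2}{\epsilon M},\qquad|P_t^M(w)-P_t(w)|\le\frac\ell{\sqrt M}
$$
for all atoms $E$ and short words $w$. By Bernstein's inequality, each $t$ is regular with probability at least $1-M^{-7}$.

**Lemma A.3.** Let $t$ be regular and the model close. Let $F(x,w)$ be bounded by $1$ and $1$-Lipschitz in $x$. Let $F^\sharp$ be the set of $(x,w)$ such that $F(\cdot,w)$ is nonzero somewhere within $2\epsilon$ of $x$. Then
$$
|(P^M-Q)F|\le C\epsilon\big(Q(F^\sharp)+M^{-2/3}\big).
$$

*Proof.* Let $U$ be the union of the atoms on which $F\not\equiv0$. There are $M^{o(1)}\epsilon^{-d}$ atoms, and $\epsilon^{-d-2}\le M^{1/4}$. Summing over them gives $|(P^M-P)F|\le2\epsilon P(U)+\epsilon M^{-2/3}$.

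Let $Q'$ be the model with its intensities reset to $\nu$ and $f^\circ$ unchanged. By Lemma A.1(i) with large $p$, we can couple $P$ and $Q'$ with equal words and with positions within $\epsilon$, outside probability $M^{-9}$. On short words, $Q'(w)/Q(w)=1+O(\epsilon)$. Therefore
$$
P(U)\le2Q(F^\sharp)+CM^{-9},\qquad|(P-Q)F|\le C\epsilon Q(F^\sharp)+CM^{-9}.\qquad∎
$$

Applied to cutoffs of $D_w$, this lemma shows that Lemma A.2(i) also holds for $P_t^M$ at regular times, with an additional term $M^{-2/3}$.

**Typical data.** For a signed measure $e$ on words, set
$$
|e|_t^2=\sum_w\frac{e(w)^2}{(2n)^{|w|}P_t(w)} .
$$
Direct computation gives $\mathbb E|P^M-P|_t^2\le2/M$ and $|Q-P|_t\le C\sqrt t\,|\nu'-\nu|$.

Let $K\ge r_*^2/\gamma$ be a constant large enough for Lemma B.2. Call a sequence of data sets, with $M\to\infty$, *typical* if:

- **(G1)** All trajectories stay in $\Omega_M$, and the irregular times have measure at most $M^{-2}$.
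- **(G2)** $\int_0^T|P^M-P|_t\,dt+\ell\int_0^{K/\ell}|P^M-P|_t\,dt\le\ell^{1/4}M^{-1/2}$.
- **(G3)** The paths $Z_s^M(\tau)=\sqrt{M\ell}\,(P^M_{\tau/\ell}-P_{\tau/\ell})(w=s)$ converge uniformly on $[0,K]$ to a continuous path $z$.

By Markov's inequality, (G1) and (G2) hold with probability tending to one. For (G3), let $T_1,T_2$ be the first two jump times and $s_1$ the first type. The indicator of $\{w=s\}$ is
$$
1\{T_1\le t,\ s_1=s\}-1\{T_2\le t,\ s_1=s\}.
$$
The first terms give local empirical processes, which converge jointly to $Z$. The second terms have mass $O(\ell^{-2})$ and contribute $O_{\mathbb P}(\ell^{-1/2})$ uniformly. Thus $Z^M\Rightarrow Z$.

By the extended continuous mapping argument, it suffices to prove deterministic limits along typical sequences. We may impose further conditions whose probability tends to one.

## Appendix B. The Kantorovich potential

Assume (G1) and fix $t$. Let $J(Q)$ be the squared $W_2$ distance between the position marginals of $P^M$ and $Q$, and let $\pi$ be an optimal plan. Kantorovich duality provides a function $\varphi$ on the data points $X^i$ such that
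$$
\psi(y)=\max_i\big(\varphi(X^i)-|X^i-y|^2\big),\qquad\psi(0)=0,\qquad J(Q)=P^M\varphi-Q\psi .
$$
The function $\psi+|\cdot|^2$ is convex and $2\ell$-Lipschitz. Thus $\psi\le\ell^2$, and $|\nabla\psi|\le10\ell$ wherever $\psi\ge-4\ell^2$.

Since $\psi\ge\varphi$ on the data points, for $\pi$-almost every $(x,y)$,
$$
\psi(x)-\psi(y)\ge|x-y|^2=\tfrac14|\nabla\psi(y)|^2. \tag{B.1}
$$
Duality also gives, for any other model $Q'$,
$$
J(Q)\le(P^M-Q)\psi,\qquad J(Q')-J(Q)\ge(Q-Q')\psi . \tag{B.2}
$$
For a close model, apply Lemma A.3 to a multiple of $\max(\psi,-4\ell^2)$. The truncation error is negligible by (A.1), and $J\le C\ell^2$ at all times. Hence
$$
J(Q_t)\le M^{o(1)}\epsilon\ \text{ at regular times},\qquad\int_0^TJ(Q_t)\,dt\le M^{o(1)}\epsilon . \tag{B.3}
$$

Let $c_w$ be a median and $\bar c_w$ the mean of $\psi(x)$ under $Q(\cdot\mid w)$. By (A.1), both are bounded in absolute value by $C\ell(1+|w|)^2$, and $\|\psi\|_{L^p(Q)}\le C_p\ell$. For short words, $|c_w|\le3\ell^2$.

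In Lemmas B.1 and B.3, the time is regular, the model is close, and
$$
\sqrt{\ell/M}\le\Delta\le\epsilon^3,\qquad|\nu'-\nu|\le C\Delta,\qquad m=\Delta/\ell .
$$
In particular, $\sum_w|P^M(w)-Q(w)|\le M^{o(1)}m$.

**Lemma B.1** (The potential is almost a function of the word). For fixed $0<\eta<\gamma/8$,
$$
Q\big(|\psi(x)-c_w|>M^{-\eta/2}\big)\le mM^{4\eta}.
$$

*Proof.* Put $\delta=M^{-\eta}$. Let $S_j$ be the closed $j\delta$-neighborhood of $\{c_w:w\text{ short}\}$. For bounded $j\ge1$, it has measure $M^{o(1)}\delta$. Define
$$
g_j(u)=\operatorname{Leb}\big([-4\ell^2,u]\setminus S_j\big),\qquad
F_j=\big(g_j(\psi(x))-g_j(c_w)\big)1_{\{w\text{ short}\}},
$$
and let $a_j=Q(F_j\ne0)$.

For short $w$, $F_j$ vanishes exactly when $\psi(x)$ and $c_w$ lie in the same component of $S_j$. Since $\ell\epsilon=o(\delta)$, we have $F_j^\sharp\subset\{F_{j-1}\ne0\}$ for $j\ge2$. Also, $g_j\circ\psi$ is bounded by $5\ell^2$ and is $10\ell$-Lipschitz. Lemma A.3 gives
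$$
(P^M-Q)(g_j\circ\psi)\le M^{o(1)}(m+\epsilon a_{j-1}).
$$

The left side is the $\pi$-integral of $g_j(\psi(x))-g_j(\psi(y))$, which is nonnegative by (B.1). If $\psi(y)>-4\ell^2$ and $\psi(y)\notin S_{j+1}$, the integrand is at least $\min(\delta,|\nabla\psi(y)|^2/4)$. Consequently $G=g_{j+1}\circ\psi$ satisfies
$$
Q|\nabla G|^2\le M^{o(1)}\delta^{-1}(m+\epsilon a_{j-1}).
$$

The number $g_{j+1}(c_w)$ is a conditional median of $G$. On $\{F_{j+2}\ne0\}$, the function $G$ differs from it by at least $\delta$. Lemma A.1(ii) therefore yields
$$
\delta^2a_{j+2}^{2/q}\le C_q\,Q|\nabla G|^2 .
$$
Take $q$ close enough to $2$. Treating the case $a_{j+2}\le M^{-1}$ separately, we obtain
$$
a_{j+2}\le M^{7\eta/2}(m+\epsilon a_{j-1}).
$$
Since $M^{7\eta/2}\epsilon\le M^{-\gamma/2}$, a bounded number of iterations gives $a_j\le3mM^{7\eta/2}$. The components of $S_j$ are shorter than $M^{-\eta/2}$, and long words have mass at most $M^{-9}$. ∎

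It follows that
$$
\|\psi(x)-\bar c_w\|_{L^2(Q)}\le\|\psi(x)-c_w\|_{L^2(Q)}\le M^{-c}. \tag{B.4}
$$
In particular, $\bar c_w-c_w\to0$ for fixed $w$ and $t\ge\ell^{-4}$.

**Lemma B.2** (Only early first jumps matter). Let $Q$ be any model with $J(Q)\le M^{-\gamma/2}$. Let $e$ be a signed measure on words of total mass zero, and put $p_s=\bar c_s-\bar c_\emptyset$. If $K$ is large enough, then
$$
\sum_w\bar c_we(w)=
\begin{cases}
O(\ell^{-1}|e|_t),&t\le\ell^{-4},\\
\sum_sp_se(s)+O(\ell^{-1}|e|_t),\quad\text{with }|p|\le C,&\ell^{-4}\le t\le K/\ell,\\
O(\ell^{-3}|e|_t),&t\ge K/\ell .
\end{cases}
$$

*Proof.* For any numbers $u_w$, the Cauchy–Schwarz inequality gives
$$
\Big|\sum_wu_we(w)\Big|^2\le|e|_t^2\sum_wu_w^2(2n)^{|w|}P_t(w). \tag{B.5}
$$
With $u_w=\bar c_w-\bar c_\emptyset$, the last sum is at most $C\ell^2t$. This proves the first case.

Convexity of $\psi+|\cdot|^2$ implies
$$
|\psi(y)-\psi(y')|\le2|y-y'|^2+\tfrac14|\nabla\psi(y)|^2+\tfrac14|\nabla\psi(y')|^2. \tag{B.6}
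$$
Averaging gives $|u_w|\le C(1+|w|)^2+J/Q(w)+J/Q(\emptyset)$. This is bounded for $|w|\le3$ and $t\ge\ell^{-4}$. Words of length at least two therefore contribute at most $Ct^2+C\ell^2t^4$ to the last sum in (B.5). This proves the second case.

In the third case, put $R=\sqrt{\eta_0t\ell}$. By (A.2), we can fix $\eta_0>0$ so that the density is at least $cM^{-\gamma/4}$ on the ball $B_R$. Then $\int_{B_R}|\nabla\psi|^2\le CM^{-\gamma/4}$, while $|\nabla\psi|\le C\ell$ there. Morrey's inequality with exponent $d+2$ gives $|\psi|\le M^{-c}$ on $B_R$.

If $t\le\ell^{-1/2}$, then $R\ge\sqrt{\eta_0K}$. Otherwise $R\ge c\ell^{1/4}$. In both cases, (A.1) and the Poisson tail bound give $Q(|x|>R)\le\ell^{-32}$ for large $K$. Hence
$$
\|\psi\|_{L^4(Q)}\le M^{-c}+\ell^{-4}\|\psi\|_{L^8(Q)}\le C\ell^{-3}.
$$
Now take $u_w=\bar c_w$ in (B.5). Since $P_t(w)\le C^{|w|+1}Q_t(w)$, the last sum is at most $C\|\psi\|_{L^4(Q)}^2$. ∎

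**Lemma B.3** (Limit of the potential). Let $t=\tau/\ell$ with $\tau\in(0,K)$ fixed, and let $m=M^{-\kappa+o(1)}$. Suppose that $r=\sqrt{2\kappa\tau}$ is a continuity point of $r\mapsto\|\cdot\|_r$. Suppose also that $e=P^M-Q$ satisfies $e(s)/m\to v_s$ and $|e|_t=o(\Delta)$. Then $\liminf J(Q)/m\ge\|v\|_r$, and every limit point $p$ of $(\bar c_s-\bar c_\emptyset)_s$ satisfies
$$
p\cdot u\le\|u\|_r\ \text{ for all }u,\qquad p\cdot v=\|v\|_r. \tag{B.7}
$$

*Proof.* Fix $r_-<r<r_+$.

*Upper bound.* Fix a word $w$ and a ball $U\subset A_{w,r_-}$. By Lemma A.2(ii), $Q(U\times\{w\})\ge mM^c$. Lemma B.1 with small $\eta$ then provides points $y_M\in U$ with $\psi(y_M)-c_w\to0$.

Use small balls near the center and vertices of a simplex. The convex functions $\psi-c_w+|\cdot|^2$ are then seen to be locally bounded on $A_{w,r_-}$, hence locally equi-Lipschitz. As $U$ is arbitrary, $\psi-c_w\to0$ locally uniformly on $A_{w,r_-}$.

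For $y,y'\in A_{r_-}$, restrict the convex function $\psi+|\cdot-y|^2$ to the segment from $y$ to $y'$. Since $\psi$ is asymptotically constant near $y$, convexity gives
$$
\psi(y')+|y'-y|^2\ge\psi(y)-o(1).
$$
Along a diagonal subsequence, $\psi$ therefore converges to an admissible function on $A_{r_-}$. Together with (B.4), this gives $p\cdot u\le\|u\|_{r_-}$.

*Lower bound.* Let $\chi$ be admissible on $A_{r_+}$. We may truncate it to make it bounded without changing its values at $0,x_1,\dots,x_n$. Let $\chi_w$ be its value on $A_{w,r_+}$, and put $p^\chi_s=\chi_s-\chi_\emptyset$.

Lift $\pi$ to a coupling of $P^M$ and $Q$, with pairs $((x,w),(y,w'))$. Apply Lemma A.2(i) to both measures. Outside a set of mass $mM^{-c}$, we have $x\in A_{w,r_+}$ and $y\in A_{w',r_+}$, and so
$$
\chi_w-\chi_{w'}\le|x-y|^2\le\psi(x)-\psi(y). \tag{B.8}
$$
Integrating the first inequality and using (B.5) gives $J(Q)\ge m(p^\chi\cdot v-o(1))$.

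Next let $S$ be the $2M^{-\eta/2}$-neighborhood of $\{c_w-\chi_w:w\text{ short}\}$. Define
$$
g(u)=-4\ell^2+\operatorname{Leb}\big([-4\ell^2,u]\setminus S\big),\qquad G(x,w)=g(\psi(x)-\chi_w).
$$
The function $g$ is nondecreasing, and $|g(u)-u|\le M^{-c}$ for $u\ge-4\ell^2$. By (B.8), $(P^M-Q)G\ge-o(m)$.

For $F=(G-g(c_w-\chi_w))1_{\{w\text{ short}\}}$, we have $F^\sharp\subset\{|\psi-c_w|>M^{-\eta/2}\}$. Lemmas A.3 and B.1 give
$$
|(P^M-Q)F|\le M^{o(1)}\epsilon\,mM^{4\eta}=o(m).
$$
Thus $\sum_w(c_w-\chi_w)e(w)\ge-o(m)$, long words being negligible. As in the second case of Lemma B.2, this sum equals $m((p-p^\chi)\cdot v+o(1))$. Hence $p\cdot v\ge p^\chi\cdot v$.

Take the supremum over $\chi$ and let $r_\pm\to r$. ∎

## Appendix C. Proofs of Theorems 2.1, 3.1 and 3.2

**Proposition C.1.** Take typical data, and $\hat\theta\in\mathcal C$ with $\|\hat\theta-\theta\|_\infty\le\epsilon^3$. Suppose that
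$$
\sqrt{\ell/M}\le\Delta\le\epsilon^3,\qquad\Delta=M^{-\kappa+o(1)},\qquad\Delta^{-1}\sqrt{\ell/M}\to\alpha,\qquad h_M\to h .
$$
Then
$$
\frac{\ell^2}\Delta\Big[\mathcal L_M(\hat\theta,\nu+\Delta h_M)-\mathcal L_M(\hat\theta,\nu)\Big]\to\Gamma(h)-\Gamma(0),
$$
where $\Gamma(h)=\int_0^\infty\|\alpha z(\tau)-\tau h\|_{\sqrt{2\kappa\tau}}\,d\tau$.

*Proof.* Freeze the drift between jumps at $\hat f-\sum_s\nu_s\hat\beta_s$. By Lemma A.1(i), this changes $\mathcal L_M^{1/2}$ by $O(\Delta)$. By (B.3), it changes $\mathcal L_M$ by at most $\Delta M^{-c}$, which is negligible.

Let $Q^\lambda$, for $0\le\lambda\le1$, be the resulting model with intensities $\nu+\lambda\Delta h_M$. These models have the same conditional laws given $w$. With $\bar c_w$ computed for $Q^\lambda$, (B.2) becomes
$$
J(Q^{\lambda'})-J(Q^\lambda)\ge\sum_w\bar c_w\,(Q^\lambda-Q^{\lambda'})(w). \tag{C.1}
$$
Using this in both directions gives, at all times,
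$$
|J(Q^{\lambda'})-J(Q^\lambda)|\le C\ell\Delta. \tag{C.2}
$$
We may thus discard any set of times of measure $M^{-c}$. At regular times, Lemma B.2 improves the bound to $Cm$ for $t\le K/\ell$, and to $C\Delta\ell^{-3}$ for $t\ge K/\ell$. Later times are therefore negligible, and dominated convergence applies in the variable $\tau=t\ell\in(0,K)$.

By (G1)–(G3), every subsequence has a further subsequence along which Lemma B.3 applies for almost every $\tau$. For $Q^\lambda$, the limiting vector is $v^\lambda=\alpha z(\tau)-\lambda\tau h$. By (B.7),
$$
p\cdot(v^{\lambda'}-v^\lambda)=p\cdot v^\lambda-p\cdot v^{2\lambda-\lambda'}\ge\|v^\lambda\|_r-\|v^{2\lambda-\lambda'}\|_r .
$$
Apply (C.1) and Lemma B.2 to consecutive points of the grid $j/k$, and sum. We obtain
$$
\liminf\frac{J(Q^1)-J(Q^0)}m\ge\|v^{1-1/k}\|_r-\|v^{-1/k}\|_r .
$$
Let $k\to\infty$, and repeat the argument from $\lambda=1$ to $\lambda=0$. The quotient converges to $\|v^1\|_r-\|v^0\|_r$. Integration in $\tau$ completes the proof. ∎

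**Proof of Theorem 2.1.** Take a sequence $h\to0$ with $h/|h|\to u$. Put $\Delta=|h|$, $M=\lfloor|h|^{-2/\gamma_0}\rfloor$ and $\gamma=\gamma_0/6$. Along a subsequence, choose data typical for both $\gamma$ and $\gamma_0$. By (B.3) with exponent $\gamma_0$, we have $\mathcal L_M(\theta,\nu)\le|h|^{2-o(1)}$.

Proposition C.1 applies with $\alpha=0$ and $\kappa=\gamma_0/2$, and $\Gamma(u)=\Lambda_0(u)/(4\kappa^2)$. Since $\kappa\ell\sim\log(1/|h|)$,
$$
\mathcal L_M(\theta,\nu+h)\sim\frac{\Lambda_0(h)}{4\log^2(1/|h|)} .
$$
The triangle inequality for $\tilde W_2$ lets us replace $\mu^{\rm e}$ by $\mu^{\theta,\nu}$. ∎

**Proof of Theorem 3.1.** Take $Q=P$ and $\Delta=\sqrt{\ell/M}$, so that $\kappa=1/2$ and $m/\ell=M^{-1/2}\ell^{-3/2}$. Lemma B.3 and Fatou's lemma give the lower bound $\Lambda_z(0)$ along typical data.

For the upper bound, (B.2) gives
$$
J(P)\le\sum_w\bar c_w(P^M-P)(w)+(P^M-P)\big[\psi(x)-\bar c_w\big].
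$$
Irregular times contribute $O(\ell^2M^{-2})$ to the loss. By Lemmas B.2 and B.3, (G2) and dominated convergence, the first term contributes $(m/\ell)(\Lambda_z(0)+o(1))$.

For the second term, consider the class $\mathcal F_t$ of functions
$$
F=\big(\psi(x)-P_t(\psi\mid w,\ |x|\le\ell)\big)1_{\Omega_M},\qquad\|F\|_{L^2(P_t)}\le\delta:=M^{-c},
$$
where $\psi(0)=0$ and $\psi+|\cdot|^2$ is convex and $2\ell$-Lipschitz. Take $c<1/4$ small. By (A.1) and (B.4), the second term is at most $\sup_{\mathcal F_t}|(P^M-P)F|+M^{-2}$.

Bronshtein's bound says that convex functions on a cube, with bounded values and Lipschitz constants, have uniform entropy $O(u^{-d/2})$ at scale $u$ [15, Corollary 2.7.10]. After rescaling, the bracketing integral of $\mathcal F_t$ satisfies
$$
I=\int_0^\delta\sqrt{1+\log N_{[\,]}(u)}\,du\le\ell^C\delta^{1-d/4},
$$
because $d\le3$. For a class bounded by $A$ with $L^2$ norms at most $\delta$, [15, Lemma 3.4.2] states that
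$$
\sqrt M\,\mathbb E\sup|(P^M-P)F|\le CI\Big(1+\frac{AI}{\delta^2\sqrt M}\Big).
$$
Here $A\le C\ell^2$. So, with probability tending to one, the time integral of the supremum is at most $M^{-1/2-c'}$ for some $c'>0$. This is $o(m/\ell)$. ∎

**Proof of Theorem 3.2.** Minimality, (B.3) and Lemma A.1(i) give $\tilde W_2(\mu^{\theta,\hat\nu},\mu^{\theta,\nu})\le M^{-c}$ with probability tending to one.

By Assumption 2.2, the points $0,x_1,\dots,x_n$ are distinct. Take a bounded Lipschitz function equal to $1$ near $x_s$ and to $0$ near the others. Its mean under $\mu^{\theta,\nu'}(t)$ is $\nu_s't+O(t^2)$, uniformly in $\nu'\in V$. Hence
$$
t\,|\hat\nu-\nu|\le CW_2\big(\mu^{\theta,\hat\nu}(t),\mu^{\theta,\nu}(t)\big)+Ct^2 .
$$
Integrating over $[0,M^{-2c/5}]$ gives $|\hat\nu-\nu|\le CM^{-2c/5}$. We can therefore choose $\gamma$ so that both $\|\hat\theta-\theta\|_\infty$ and $|\hat\nu-\nu|$ are at most $\epsilon^3$.

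Along typical data, put $\Delta=\max(|\hat\nu-\nu|,\sqrt{\ell/M})$ and $h_M=(\hat\nu-\nu)/\Delta$. Pass to a subsequence on which the limits $h,\alpha,\kappa$ exist. Comparing $\hat\nu$ with $\nu+\Delta h'$ for each fixed $h'$, Proposition C.1 shows that $h$ minimizes $\Gamma$.

If $\alpha=0$, then $|h|=1$ and $\Gamma(h)>0=\Gamma(0)$, a contradiction. Hence $\alpha>0$, $\kappa=1/2$ and $\Gamma(h)=\alpha\Lambda_z(h/\alpha)$. Thus $\sqrt{M/\ell}\,(\hat\nu-\nu)$ converges to $h/\alpha$, which minimizes $\Lambda_z$. This minimizer is unique for almost every $z$, by Proposition 3.1. ∎

## Appendix D. Proof of Theorem 3.3

Assumption 2.2 holds because $\beta\ge1/L$. By Theorem 3.1, we may take typical data for which
$$
\tilde W_2^2(\mu^{\theta,\nu},\mu^{\hat\theta,\hat\nu})\le M^{-1/2+o(1)}. \tag{D.1}
$$
Pass to a subsequence on which $\hat\theta\to\theta^*$ locally uniformly. A star marks objects built from $\theta^*$. We index words by their length.

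**The gap.** Put $a(r)=\sup A_{0,r}$ and $b(r)=\inf A_{1,r}$. Since the jumps are positive, $\inf A_{k,r}\ge b(r)$ for every $k\ge1$. Hence
$$
\|v\|_r=(b(r)-a(r))_+^2\,|v| .
$$
The functions $a,b$ are continuous and strictly monotone in $r$. They are also continuous under locally uniform convergence of the coefficients.

The proof of Lemma A.2(i) applies uniformly to each fitted model with its own $D_w$. So at time $\tau/\ell$, outside mass $M^{-r^2/(2\tau)+o(1)}$, the fitted process lies below $a^*(r)$ if it has not jumped and above $b^*(r)$ otherwise. The proof of Lemma A.2(ii) applies to the sets $A^*_{k,r}$.

**The two gaps coincide.** Suppose a point of $(a(r),b(r))$ belongs to $A_r^*$. Then it belongs to $A_{r_1}^*$ for some $r_1<r$. For $\tau$ in a compact subinterval of $(r_1^2,r^2)$, a small interval about this point has fitted mass at least $M^{-1/2+c}$. A slightly larger interval has true mass at most $M^{-1/2-c}$. By Fatou's lemma, this contradicts (D.1).

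The same argument works with the two processes exchanged. Taking $r$ small gives $x_1^*=x_1$. It follows that the possibly empty intervals $(a(r),b(r))$ and $(a^*(r),b^*(r))$ coincide for every $r$.

For small fixed $\tau$, a mass of at least $ct|\hat\nu-\nu|-M^{-1}$ must cross a fixed gap at time $t=\tau/\ell$. Thus (D.1) gives $|\hat\nu-\nu|\le M^{-1/2+o(1)}$.

**The expansion of the loss.** It remains to prove Proposition C.1 for the present $\hat\theta$, with $\kappa=1/2$. By the hypothesis on the loss, Lemma A.1(i) and (C.2),
$$
\int_0^T\sup_\lambda J(Q_t^\lambda)\,dt\le M^{-1/2+o(1)} .
$$
This justifies freezing the drift, and Lemma B.2 applies outside a set of times of measure $M^{-c}$. Along a subsequence, we also have $J\le M^{-1/2+o(1)}$ for almost every $\tau$. Only (B.7) needs a new proof.

Fix $r_-<\sqrt\tau<r_+$, and write $a_\pm=a^*(r_\pm)$ and $b_\pm=b^*(r_\pm)$. Every open interval meeting $A^*_{\sqrt\tau}$ has mass much larger than $J=Q|\psi'|^2/4$. It therefore contains points at which $\psi'\to0$. Since $\psi'(y)+2y$ is nondecreasing, $\psi'\to0$ locally uniformly on $A^*_{\sqrt\tau}$.

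Averaging (B.6) now gives $\bar c_1-\bar c_0=\psi(x_1)-\psi(0)+o(1)$. By convexity of $\psi+|\cdot|^2$, every limit point $p$ satisfies $|p|\le(b_--a_-)_+^2$.

Suppose that $v>0$ and $a_+<b_+$. Both measures give mass $o(m)$ to $(a_+,b_+)$, and the data have an excess $m(v+o(1))$ to its right. The plan therefore pairs some $x\ge b_+$ with some $y\le a_+$, and $\psi'(y)=2(x-y)$. Monotonicity gives
$$
\psi'(u)\ge2(b_+-u)\quad(u>a_+),\qquad\psi'(u)\ge2(a_--u)-o(1)\quad(u>a_-).
$$
Integrating from $a_-$ to $b_-$ yields
$$
p\ge(b_+-a_+)^2-(a_+-a_-)^2-(b_--b_+)^2 .
$$
The case $v<0$ is symmetric. Letting $r_\pm\to\sqrt\tau$ proves (B.7). The last two paragraphs of the proof of Theorem 3.2 now give (4). ∎

## Appendix E. Proof of Proposition 3.1

**Existence and uniqueness.** By Assumption 2.2, the convex function $\Lambda_Z$ is coercive, so it has a minimizer.

Admissible functions are exactly the $1$-Lipschitz functions for the pseudometric $\rho_r(x,y)=\sup_\chi|\chi(x)-\chi(y)|$ on $A_r$. By Lipschitz extension and linear programming duality, $\|v\|_r$ is the cost of a cheapest flow on $\{0,x_1,\dots,x_n\}$. Some cheapest flow is supported on a spanning tree, and each of its edges carries $|\sum_{s\in S}v_s|$ for some set $S$.

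On each chamber of the hyperplane arrangement $\{\sum_{s\in S}v_s=0\}$, the seminorm is thus a minimum of linear functions. Being convex, it is linear there. As $r\downarrow0$, these seminorms increase to a norm $\|\cdot\|_0$, and their gradients converge on each chamber.

Put $y_\tau=Z(\tau)/\tau$, and suppose that $h\ne h'$ are both minimizers. For almost every $\tau$, the function $\|\cdot\|_{\sqrt\tau}$ must be affine on the segment from $y_\tau-h$ to $y_\tau-h'$. Its increment there is given by one of the chamber gradients. Hence the continuous function
$$
\phi(\tau)=\|y_\tau-h\|_0-\|y_\tau-h'\|_0
$$
approaches a finite set as $\tau\downarrow0$, and so it converges.

Almost surely, every point of $\mathbb R^n$ is a limit point of $Z(\tau)/\sqrt\tau$ as $\tau\downarrow0$, by Blumenthal's zero–one law. Thus $y_\tau$ escapes to infinity along subsequences in both directions $\pm(h'-h)$. Then $\phi$ has both limit points $\pm\|h'-h\|_0$, a contradiction.

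**Equivalence to Lebesgue measure.** Adding the drift $\tau h$ to $Z$ on $[0,r_*^2]$ translates $H$ by $h$. By the Cameron–Martin theorem, the law of $H$ is equivalent to all its translates, hence to Lebesgue measure.

**Non-Gaussianity for $n=1$.** Rescale so that $y_\tau=B(1/\tau)$ for a standard Brownian motion $B$. Then $H$ is a median of $\tau\mapsto y_\tau$ under the probability measure $\omega(d\tau)\propto\tau\|1\|_{\sqrt\tau}\,d\tau$. This measure has a positive density on an interval starting at zero. Let $\tau_0$ be its median.

For $\tau_1>\tau_0$, choose $\tau_2>0$ with $\omega[\tau_2,\tau_1]>1/2$. If $y_{\tau_1}>x+1$ and $y$ oscillates by less than $1$ on $[\tau_2,\tau_1]$, then $H>x$. These two events are independent, so
$$
\liminf_{x\to\infty}x^{-2}\log\mathbb P(H>x)\ge-\tau_0/2 .
$$

Conversely, $H>x$ requires $\omega(y>x)\ge1/2$. This forces $B$ to hit $x$ by time $1/\tau_0$. Conditional on that event, the hitting time tends to $1/\tau_0$ in probability as $x\to\infty$. The restarted path spends positive $\omega$-measure below its starting level, so the conditional probability of $\omega(y>x)\ge1/2$ tends to zero. By the reflection principle,
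$$
\mathbb P(H>x)=o\big(\mathbb P(B(1/\tau_0)>x)\big).
$$

The law of $H$ is symmetric. If it were Gaussian, the first estimate would make its variance at least $1/\tau_0$, and the second would make it smaller than $1/\tau_0$. ∎
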